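\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Provable Recovery of Continuous-Action Graphical Games from a Constant Number of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many Nash equilibria are needed to determine a continuous-action graphical game whose pairwise utilities are given by Fourier series. Suppose that the graph is strongly connected, in-degrees are at most $d$ and frequencies are at most $m\ge2$. We prove that, for almost every game, \emph{any} $4m^2d+2m$ distinct equilibria suffice to recover the graph, and also the utilities up to scale and non-strategic terms. One equilibrium fewer does not suffice. The count is independent of the number $n$ of players, no payoff is observed, and no eigenvalue or incoherence condition is placed on the data. Our main result is that one more equilibrium makes recovery stable. For a randomly perturbed game and fixed $d,m$, a polynomial time method succeeds from $O(n)$ bits of each action, even with a nonparametric remainder of size $e^{-O(n)}$. We also show that $\Omega(n)$ bits are necessary.
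\end{abstract}

\section{Introduction}
Non-cooperative game theory explains the behavior of self-interested players through their utilities, and its basic prediction is a Nash equilibrium. In a large population, a player is usually affected by only a few others. \emph{Graphical games} \cite{KLS} record these dependencies in a directed graph.

\paragraph{Learning Graphical Games.}
An observer who sees equilibria would like to recover this graph. Barik and Honorio \cite{BH} study the problem for continuous actions. They write each utility as a sum of pairwise terms, keep $r$ Fourier coefficients of each term, and regress noisy payoffs on the Fourier features of observed equilibria. Their guarantee uses $O(r^3d^3\log(rn))$ samples. It assumes that the Gram matrix of the features is incoherent and is positive definite on the true in-neighbors.

Equilibria, however, are an unusual design. They cannot be chosen freely, since they all solve one system of equations whose coefficients are the unknowns. This raises the question that we answer: \emph{what is the rank of the Fourier features on a set of Nash equilibria, and how well conditioned are they?}

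One degeneracy is forced. The span of the Fourier features is closed under differentiation, and a player's marginal utility vanishes at every interior equilibrium. So if the utility lies in that span, the Gram matrix on the true in-neighbors is \emph{singular}, and the positive definiteness assumption fails on such samples. We show that, for a generic game, no other set of candidate in-neighbors of the same or smaller size is degenerate. The singularity therefore identifies the in-neighbors, and its kernel is the marginal utility.

\paragraph{Related Work.}
Discrete-action games are learned from behavior in \cite{HO,GH17,GH18}. For continuous actions and quadratic payoffs, \cite{BHq} recovers the graph from noisy equilibria under an incoherence assumption. The sample bounds in these works grow with $n$. Other methods for network games appear in \cite{Leng,Rossi}, and \cite{Barbara} gives optimal rates for estimating the set of bimatrix games consistent with an equilibrium.

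Fitting first-order conditions is standard in inverse optimization \cite{BGP}, and sparse null vectors of a feature matrix are used for equation discovery in \cite{Mangan}. A single fixed point does not suffice for sparse equation recovery \cite{Gallo}. Parameter-counting theorems such as \cite{Sontag} need generic experiments, which the equilibria of one game do not supply.

Our exact result follows the uniform position argument of Harris \cite{Harris} and uses a monodromy theorem of Esterov \cite{Esterov}. Orzech and Rinard \cite{OR} have applied that theorem to the algebraic degree of mixed equilibria. Monodromy by itself gives no bound on conditioning. Known bounds for random sparse systems \cite{MR,EPR} control the Jacobian at one zero, whereas we must control linear relations among several zeros. For this we combine sublevel estimates in the style of van der Corput \cite{CCW} with the uniqueness of the projective connection of a web \cite[Th\'eor\`eme 2.1]{Pirio}. We prove the versions of these two tools that we need.

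\paragraph{Contribution.}
To our knowledge, the following are the first guarantees for this model whose sample size does not depend on $n$.
\begin{enumerate}
\item {\bf Sample complexity -} Any $4m^2d+2m$ equilibria of a generic game suffice, and this number is optimal (Theorems \ref{thm:exact} and \ref{thm:lower}).
\item {\bf Stability -} With one more equilibrium, the precision needed for a randomly perturbed game is $\Theta(n)$ bits per action (Theorems \ref{thm:stable} and \ref{thm:lower}). An adversary who knows the game may choose the equilibria and the observation errors.
\item {\bf Computational efficiency -} The method computes singular values of $O(n^{d+1})$ matrices of constant size.
\end{enumerate}

\section{Preliminaries}
This section describes the games, the data and the estimator.

\subsection{Notation}
The players form the vertex set $[n]$ of a directed graph $G$ without loops, and $S_i$ is the set of in-neighbors of $i$. Actions lie in $\TT=\R/2\pi\Z$, and distances in $\TT^n$ use the $\ell_\infty$ norm. An \emph{equilibrium} is a pure-strategy Nash equilibrium. We write $\sigma_k(A)$ for the $k$th largest singular value of $A$, and $\sigma_{\min}(A)=\min_{\|v\|_2=1}\|Av\|_2$. The product $v\cdot w$ is always bilinear, and $v\wedge w$ is the vector of $2\times2$ minors of $(v,w)$.

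The integers $d\ge1$ and $m\ge2$ are fixed. The letters $C$ and $c$ denote positive constants that depend only on $d,m$ and may change from line to line.

\subsection{Model}
As in \cite{BH}, utilities are pairwise:
\[
u_i(x)=\sum_{j\in S_i}u_{ij}(x_i,x_j),\qquad u_{ij}\in C^2(\TT^2).
\]
For $T\subseteq[n]\setminus\{i\}$, let $\psi_{i,T}(x)$ list the cosines and sines of
\[
ax_i\quad\text{and}\quad ax_i+bx_j,\qquad 1\le a\le m,\quad 1\le|b|\le m,\quad j\in T.
\]
Its length is $D_{|T|}$, where
\[
D_k=4m^2k+2m .
\]
Separating the Fourier modes with frequencies at most $m$, we write the marginal utility as
\[
\frac{\partial u_i}{\partial x_i}=f_i+\rho_i,\qquad f_i=\beta_i\cdot\psi_{i,S_i}.
\]
Put $\beta=(\beta_1,\dots,\beta_n)\in\R^M$, where $M\le nD_d$, and let $J=(\partial f_i/\partial x_j)_{ij}$. The nonparametric remainder $\rho$ is measured by
\[
\|\rho\|=\max_{i,x}\Big(|\rho_i(x)|+\sum_j|\partial_j\rho_i(x)|\Big).
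\]
Every equilibrium is a zero of $f+\rho$. Our upper bounds use only first- and second-order optimality conditions. They therefore also cover interior equilibria when a budget restricts each action to an arc.

\subsection{Sampling Mechanism}
An adversary selects $N$ distinct equilibria and reports points $\widehat x^1,\dots,\widehat x^N$ within distance $\epsilon$ of them. No payoffs are reported. The guarantees apply whenever the game has $N$ equilibria. Lemma \ref{lem:doubling} gives a cube of coefficients, of constant side length, on which every game has at least $2^n-1$.

\paragraph{Estimation.}
For $X=(x^1,\dots,x^N)$, let $\Psi_{i,T}(X)$ be the matrix with rows $\psi_{i,T}(x^t)$. We set
\begin{equation}\label{eq:est}
\widehat S_i=\text{a smallest set $T$ such that }\sigma_{\min}\big(\Psi_{i,T}(\widehat X)\big)\le\sqrt\epsilon .
\end{equation}
Let $\widehat\beta_i$ be a unit vector attaining this $\sigma_{\min}$, with its sign chosen so that $\widehat\beta_i\cdot\partial_i\psi_{i,\widehat S_i}(\widehat x^1)\le0$.

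\section{Theoretical Results}
We first compute the ranks of the feature matrices. We then bound their singular values, and finally prove the lower bounds.

\subsection{Assumptions}
\begin{assumption}\label{as:graph}
The graph $G$ is strongly connected, $|S_i|\le d$ for all $i$, and $n\ge d+2$.
\end{assumption}
Some connectivity is needed. In a disjoint union of two games, many distinct equilibria can agree on one component. The next assumption is used only for stability.

\begin{assumption}\label{as:smooth}
The remainder $\rho$ is fixed and $\|\rho\|\le\epsilon$. The vector $\beta$ is drawn from $Q=[-1,1]^M$ with a density bounded by $\kappa^n$, where $\kappa\ge2$.
\end{assumption}
This is the bounded density model of smoothed analysis \cite{BV}. For instance, each coefficient may be independently uniform on an arbitrary subinterval of $[-1,1]$ of constant length.

\subsection{Uniform Position Method}
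\begin{theorem}\label{thm:exact}
Let Assumption \ref{as:graph} hold and let $\rho=0$. For almost every $\beta\in\R^M$, every tuple $X$ of $N$ distinct equilibria and every player $i$ satisfy
\[
\rank\Psi_{i,S_i}(X)=\min(N,D_{|S_i|}-1),\qquad
\rank\Psi_{i,T}(X)=\min(N,D_{|T|})\quad\text{if }T\not\supseteq S_i .
\]
If $N\ge D_{|S_i|}$ and $\epsilon=0$, the estimator returns $\widehat S_i=S_i$ and $\widehat\beta_i=\beta_i/\|\beta_i\|_2$.
\end{theorem}

We work over $\CC$, with $z_j=e^{\mathrm{i}x_j}$. The entries of $\psi_{i,T}$ form a basis of the space $V_{i,T}$ spanned by the monomials $z_i^a$ and $z_i^az_j^b$, where $1\le|a|,|b|\le m$ and $j\in T$. For $\beta\in\CC^M$, define the following subsets of $(\CC^*)^n$:
\[
Z=\{f_l=0\text{ for all }l\},\qquad \Gamma_i=\{f_l=0\text{ for all }l\ne i\}.
\]
\emph{Generic} means outside a proper algebraic subset. For generic $\beta$, Bertini's theorem shows that $Z$ consists of finitely many nondegenerate zeros and that $\Gamma_i$ is a smooth curve.

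We use the following result \cite[Theorems 1.5 and 3.21(1)]{Esterov}, whose second part goes back to Khovanskii.
\begin{quote}
Let $A_1,\dots,A_n\subset\Z^n$ be finite, and let $\mathcal L_i$ be the lattice generated by $A_i-A_i$. Suppose that $\sum_i\mathcal L_i=\Z^n$, and that $\sum_{i\in I}\mathcal L_i$ has rank greater than $|I|$ whenever $\emptyset\ne I\subsetneq[n]$. Then the monodromy group of the generic system with these supports is the full symmetric group on its zeros. Moreover, deleting any one equation leaves an irreducible curve.
\end{quote}
In our system, $\mathcal L_i$ is the coordinate lattice of $\{i\}\cup S_i$. Both hypotheses hold, because some edge enters every nonempty proper set of players.

It remains to exclude accidental relations satisfied by \emph{all} the zeros.

\begin{lemma}\label{lem:relations}
For generic $\beta\in\CC^M$ and every $i$:
\begin{enumerate}
\item[(a)] no nonzero element of $V_{i,[n]\setminus\{i\}}$ vanishes on $\Gamma_i$;
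\item[(b)] if $T\not\supseteq S_i$, no nonzero element of $V_{i,T}$ vanishes on $Z$;
\item[(c)] the elements of $V_{i,S_i}$ that vanish on $Z$ are the scalar multiples of $f_i$.
\end{enumerate}
\end{lemma}
(The proof is in Appendix \ref{app:relations}.)

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $k$ be the rank claimed for a given pair $i,T$. It is clearly an upper bound. Over a Zariski open subset of $\CC^M$, the ordered $k$-tuples of distinct points of $Z$ form a finite unramified cover. The cover is connected by the monodromy theorem, so it is an irreducible variety of dimension $M$.

By Lemma \ref{lem:relations}, some tuple in this cover has linearly independent feature vectors. The tuples with dependent vectors thus form a subvariety of dimension less than $M$. Its image lies in a proper algebraic subset of $\CC^M$, which meets $\R^M$ in a null set. This proves the rank formulas.

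If $N\ge D_{|S_i|}$, the formulas give $\widehat S_i=S_i$ and $\widehat\beta_i=\pm\beta_i/\|\beta_i\|_2$. At an equilibrium $J_{ii}\le0$, and the inequality is strict for almost every $\beta$ by Lemma \ref{lem:one} below and scaling. This fixes the sign.
\end{proof}

\subsection{Estimation Error}
The cover in the last proof has degree exponential in $n$, so that proof does not rule out doubly exponentially small singular values. Our main theorem does.

\begin{theorem}\label{thm:stable}
There is a constant $C_0=C_0(d,m)$ with the following property. Let Assumptions \ref{as:graph} and \ref{as:smooth} hold, let $N=D_d+1$ and $0<\eta<1$, and suppose that
\[
\log(1/\epsilon)\ge C_0\big(n\log\kappa+\log(1/\eta)\big).
\]
With probability at least $1-\eta$, for every choice of $N$ distinct equilibria and all reports within distance $\epsilon$ of them,
\[
\widehat S_i=S_i\qquad\text{and}\qquad\Big\|\widehat\beta_i-\frac{\beta_i}{\|\beta_i\|_2}\Big\|_2\le\epsilon^{1/4}\qquad\text{for all }i.
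\]
\end{theorem}

The proof treats the minors of $\Psi_{i,T}(X)$ as functions of $\beta$, with the zeros moving as $\beta$ moves. We show that some derivative of a minor, of order bounded independently of $n$, is not small. We then pass from the derivatives back to the minors.

\paragraph{Volume bounds.}
Until we return to the remainder, $X$ denotes an $N$-tuple of distinct zeros of $f$ in $\TT^n$. A quantity $F(\beta,X)$ is \emph{seldom small} if
\[
\vol\{\beta\in Q:\ |F(\beta,X)|\le\tau\text{ for some }X\}\le C^n\tau^{1/C}\qquad\text{for all }\tau>0.
\]
This property passes to products of at most $C$ such quantities, to the least modulus of at most $C^n$ of them, and to any $F'$ with $|F'|\ge C^{-n}|F|$.

A \emph{tame} function is an integer polynomial in $\beta$ and the $\cos x_j^t,\sin x_j^t$ with total degree at most $Cn$, degree at most $C$ in each coordinate of $\beta$, and coefficients whose absolute values sum to at most $C^n$. Tameness survives a bounded number of products, partial derivatives and sums of $Cn$ terms. Row $l$ of $J$ has at most $d+1$ nonzero entries and is linear in $\beta_l$. Hence all minors of $J$ are tame.

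The translated system $f(x+\cdot)$ has coefficients $R_x\beta$, where $R_x$ rotates each cosine--sine pair. We call $P(\beta,x)$ \emph{invariant} if $P(\beta,x)=P(R_x\beta,0)$. Let $H=\{\beta\in\R^M:f(0)=0\}$.

\begin{lemma}\label{lem:one}
Let $P(\beta,x)$ be tame and invariant, with $P(\cdot,0)$ not identically zero on $H$. Then
\[
\vol\{\beta\in Q:\ f(x)=0\text{ and }|P(\beta,x)|\le\tau\text{ for some }x\}\le C^n\tau^{1/C}.
\]
This applies to $\det J$, to each $J_{ii}$ and to every entry of $\adj J$. For $P=\det J$, the bound also holds with $f(x)+\rho(x)=0$ in place of $f(x)=0$, for any fixed $\rho$ with $\|\rho\|\le1$.
\end{lemma}
(The proof is in Appendix \ref{app:one}.)

In particular, for almost every $\beta$ all zeros are nondegenerate, so they are locally analytic functions of $\beta$. We write $\partial^\alpha F$ for the derivatives of $\beta\mapsto F(\beta,X(\beta))$.

\begin{lemma}\label{lem:descent}
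Let $F_1,\dots,F_k$ be tame, and let $k,q\le C$. If $\max_{a,\,|\alpha|\le q}|\partial^\alpha F_a|$ is seldom small, then so is $\max_a|F_a|$.
\end{lemma}
(The proof is in Appendix \ref{app:descent}.)

A first consequence is that distinct zeros are separated at every player.

\begin{lemma}\label{lem:two}
For every player $i$ and all $t\ne t'$, the quantity $\sin(x_i^t-x_i^{t'})$ is seldom small.
\end{lemma}
(The proof is in Appendix \ref{app:two}.)

\paragraph{A local statement independent of $n$.}
When only $\beta_i$ changes, each zero slides along an arc of $\Gamma_i$. We study this motion for arbitrary formal arcs. Let $D\ge4$ and $b\in\CC^D$. For $t=1,\dots,D+1$, let $\gamma_t,\delta_t\in\CC[[s]]^D$ satisfy
\begin{equation}\label{eq:transverse}
b\cdot\gamma_t(0)=0,\qquad b\cdot\gamma_t'(0)\ne0 .
\end{equation}
Let $s_t(y)\in\CC[[y-b]]$ be the solution of $y\cdot\gamma_t(s_t)=0$ with $s_t(b)=0$. Put $p_t=\gamma_t(s_t)$ and $q_t=\delta_t(s_t)$. These will be the features of the true and of a false set of in-neighbors.

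Consider the matrices
\[
A_{tt'}=\big(\gamma_t(0),\gamma_{t'}(0)\big)\quad(t\ne t'),\qquad W_t=\big(\gamma_t^{(k)}(0)\big)_{0\le k<D},
\]
and the matrix $U_t$ of the linear map
\[
\CC^{D\times D}\ni L\longmapsto\big((L\delta_t\wedge\gamma_t)^{(k)}(0)\big)_{0\le k<D^2}.
\]
Let $\Delta$ be the product of $\det(A^\top A)$ over all these matrices $A$. Each factor involves at most two arcs.

\begin{lemma}\label{lem:rigid}
Suppose that $\Delta\ne0$. Over the fraction field of $\CC[[y-b]]$, any $D-1$ of the vectors $p_t$ are independent, and $q_1,\dots,q_{D+1}$ have rank $D$.
\end{lemma}
(The proof is in Appendix \ref{app:rigid}.)

To apply this to games, fix $i$ and $T\ne S_i$ with $|T|=|S_i|$. Put $D=D_{|S_i|}$ and $b=\beta_i$. The vector field $\xi=(\adj J)e_i$ does not depend on $\beta_i$. It satisfies $\xi f_l=0$ for $l\ne i$, and $\xi f_i=\det J$. Let $\gamma_t$ and $\delta_t$ be $\psi_{i,S_i}$ and $\psi_{i,T}$ along the integral curve of $\xi$ that starts at $x^t$. Their derivatives of bounded order at $0$ are tame, and $b\cdot\gamma_t'(0)=\det J(x^t)$. The series $p_t$ and $q_t$ are then the Taylor series in $\beta_i$ of row $t$ of $\Psi_{i,S_i}$ and of $\Psi_{i,T}$.

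\begin{lemma}\label{lem:delta}
For these arcs, $\Delta$ is seldom small.
\end{lemma}
(The proof is in Appendix \ref{app:delta}.)

\begin{proof}[Proof of Theorem \ref{thm:stable}]
\emph{Step 1: boundedly many derivatives suffice.} Let $\{F_a\}$ be either the minors of order $D-1$ of $(p_t)_t$ or the minors of order $D$ of $(q_t)_t$. Treat $b$, the Taylor coefficients of the arcs and new symbols $\iota_t$ as indeterminates, where $\iota_t$ stands for $1/(b\cdot\gamma_t'(0))$. By the formal implicit function theorem, each Taylor coefficient of each $F_a$ is a polynomial in these indeterminates. Let $\mathcal I$ be the ideal generated by those polynomials, the $b\cdot\gamma_t(0)$ and the $\iota_t\,b\cdot\gamma_t'(0)-1$.

Lemma \ref{lem:rigid} says that $\Delta$ vanishes at every complex zero of $\mathcal I$. The Nullstellensatz holds over $\CC$ in countably many variables \cite{Lang}, so some power of $\Delta$ lies in $\mathcal I$. This is a finite polynomial identity that depends only on $D$. Evaluating it on the arcs of the game and clearing denominators gives
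\[
|\Delta|^{k}\prod_{t\le D+1}|\det J(x^t)|^{k}\le C^n\max_{a,\,|\alpha|\le q}|\partial^\alpha F_a|
\]
for some $k,q\le C$. The left side is seldom small by Lemmas \ref{lem:one} and \ref{lem:delta}. By Lemma \ref{lem:descent}, so is $\max_a|F_a|$.

\emph{Step 2: singular values.} Our matrices have bounded size and entries, so $C\sigma_k$ bounds the modulus of every minor of order $k$. Since $n\ge d+2$, every $T$ with $|T|<|S_i|$ lies in a set of size $|S_i|$ other than $S_i$. Deleting columns does not decrease $\sigma_{\min}$. It follows that
\begin{equation}\label{eq:margin}
\mu=\min_i\ \min\Big\{\sigma_{D_{|S_i|}-1}(\Psi_{i,S_i}),\ \min_{T\ne S_i,\ |T|\le|S_i|}\sigma_{\min}(\Psi_{i,T}),\ |J_{ii}(x^1)|\Big\}
\end{equation}
is seldom small.

Set $\tau=\epsilon^{1/5}$. Except with probability $\kappa^nC^n\tau^{1/C}\le\eta$, we have $\mu>\tau$ for every $X$, and $|\det J|>\tau$ at every zero of $f+\rho$. We work on this event. The numerical inequalities below hold once $C_0$ is large.

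\emph{Step 3: the remainder.} Let $\widetilde x^t$ be one of the selected equilibria. The $\ell_\infty$ operator norm of $J(\widetilde x^t)^{-1}$ is at most $\lambda=C^n/\tau$. On the ball of radius $r_0=c/\lambda$ around $\widetilde x^t$, both maps
\[
x\mapsto x-J(\widetilde x^t)^{-1}f(x),\qquad x\mapsto x-J(\widetilde x^t)^{-1}(f+\rho)(x)
\]
are $\frac12$-Lipschitz, and $4\lambda\epsilon<r_0$. The first map moves the center by at most $\lambda\epsilon$, so $f$ has a zero $x^t$ within $2\lambda\epsilon$ of $\widetilde x^t$. The second has only one fixed point in the ball, so the selected equilibria are at least $r_0$ apart. Hence the zeros $x^t$ are distinct.

\emph{Step 4: the estimator.} For $|T|\le d$ we have
\[
\|\Psi_{i,T}(\widehat X)-\Psi_{i,T}(X)\|_2\le C^n\epsilon^{4/5}\le\sqrt\epsilon .
\]
Thus $S_i$ passes the test \eqref{eq:est}. Every other set of at most the same size fails it, because $\tau-\sqrt\epsilon>\sqrt\epsilon$.

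Moreover, $\|\Psi_{i,S_i}(X)\widehat\beta_i\|_2\le2\sqrt\epsilon$. By \eqref{eq:margin}, the component of $\widehat\beta_i$ orthogonal to $\beta_i$ has norm at most $2\epsilon^{3/10}$. This proves the claimed bound up to sign. The second-order condition at $\widetilde x^1$ gives $J_{ii}(x^1)\le C\lambda\epsilon<\tau$, and hence $J_{ii}(x^1)<-\tau$. For the correct sign, therefore,
\[
\widehat\beta_i\cdot\partial_i\psi_{i,S_i}(\widehat x^1)\le-c\tau+C\epsilon^{1/4}<0,
\]
and this is the sign that the estimator selects.
\end{proof}

The test only has to distinguish $C^n\epsilon^{4/5}$ from $\epsilon^{1/5}/2$, so arithmetic with $O(\log(1/\epsilon))$ bits suffices. For fixed $d,m,\kappa,\eta$ this is $O(n)$ bits, and the running time is polynomial in $n$.

\subsection{Recovering Payoffs}
Equilibria do not change when $u_i$ is multiplied by a positive number or when a function of $x_{-i}$ is added to it. We recover everything else. Let $\widehat u_i(x)=\int_0^{x_i}\widehat\beta_i\cdot\psi_{i,S_i}(a,x_{-i})\,da$. On the event above we have $\|\beta_i\|_2\ge c\tau$, and therefore
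\[
\sup_x\Big|\widehat u_i(x)-\frac{u_i(x)-u_i(0,x_{-i})}{\|\beta_i\|_2}\Big|\le C\epsilon^{1/4}+C\epsilon/\tau\le C\epsilon^{1/4}.
\]

\subsection{Lower Bounds}
In this subsection $\rho=0$, and all graphs are strongly connected with every in-degree equal to $d$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and let $n$ be large.
\begin{enumerate}
\item[(a)] There are two graphs and a cube $Q_0\subset Q$ of constant side length with the following property. For every $\beta\in Q_0$, each of the two games has a list of at least $e^{cn}$ distinct equilibria, and corresponding entries of the two lists are within distance $e^{-cn}$.
\item[(b)] There are two graphs with the following property. For every estimator that receives $D_d-1$ exact equilibria, one of the graphs has a non-null set of $\beta$ for which the estimator returns a wrong graph on some tuple of distinct equilibria.
\end{enumerate}
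\end{theorem}

By (a), at precision $e^{-cn}$ the adversary can give identical reports for the two graphs. No estimator can then succeed with probability above $1/2$ on both graphs when $\beta$ is uniform on $Q_0$, even with exponentially many equilibria.

We use the following games. Index the players by $\Z/n\Z$ and suppose that $l-1\in S_l$ for all $l$. Let $Q_0$ be a sufficiently small cube of constant side length around the coefficients of $f_l=-\frac12\sin(x_l-2x_{l-1})$. Put $h=\lfloor n/2\rfloor$.

\begin{lemma}\label{lem:doubling}
For $\beta\in Q_0$, player $l$ has a unique best response. It is a nondegenerate maximum and equals $2x_{l-1}+\phi_l(x_{S_l})$, where $\phi_l$ is periodic and $\frac12$-Lipschitz. For $\theta\in\R$, the map
\[
\Phi_\theta(x)_{l-1}=\tfrac12\big(x_l-\phi_l(x_{S_l})\big)+\pi\theta\,\mathbf 1_{l=h}
\]
is a $\frac34$-contraction of $(\R^n,\ell_\infty)$. Its fixed point $x(\theta)$ is continuous in $\theta$, and
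\[
x(\theta+2^n-1)_{h+a}=x(\theta)_{h+a}+2\pi\cdot2^a\qquad(0\le a<n).
\]
Integers $\theta$ that are distinct modulo $2^n-1$ give distinct equilibria.
\end{lemma}
(The proof is in Appendix \ref{app:doubling}.)

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $G$ have $S_l=\{l-1,\dots,l-d\}$. Obtain $G'$ by replacing the in-neighbor $-d$ of player $0$ with $-d-1$, keeping the coefficients. Primes will refer to $G'$.

By Lemma \ref{lem:doubling} and the intermediate value theorem, some real $\theta_0$ satisfies $x(\theta_0)_{-d}-x(\theta_0)_{-d-1}\in2\pi\Z$. Iterate $\Phi_\theta$ starting from $x(\theta_0)$. Step $k\ge0$ has size at most $(3/4)^k\pi|\theta-\theta_0|$, and it changes only coordinates within cyclic distance $kd$ of $h-1$. Hence $x(\theta)_{-d}-x(\theta)_{-d-1}$ is within
\[
\omega=C(3/4)^{n/(2d)}|\theta-\theta_0|
\]
of $2\pi\Z$. It follows that $\|\Phi'_\theta(x(\theta))-x(\theta)\|_\infty\le\omega$, and so $\|x'(\theta)-x(\theta)\|_\infty\le4\omega$. Now take the integers $\theta$ within $(4/3)^{n/(4d)}$ of $\theta_0$.

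(b) Let $G_0$ be the graph $G'$ above on $n-1$ players. It has a player $j$ with at least three out-neighbors. By Lemma \ref{lem:doubling} and Theorem \ref{thm:exact}, some game on $G_0$ with coefficients in $Q_0$ has $N=D_d-1$ nondegenerate equilibria at which every $\Psi_{l,S_l}$ has rank $N$.

Add a twin $j'$ with the same in-neighbors and coefficients as $j$. Form $G_1$ by transferring one outgoing edge of $j$ to $j'$, and form $G_2$ by transferring a second one as well. Both graphs are strongly connected. Setting $x_{j'}=x_j$ gives a tuple $X^0$ of equilibria of both games. They remain nondegenerate: a kernel vector $v$ of the Jacobian satisfies $J_{jj}(v_j-v_{j'})=0$, so it comes from a kernel vector for $G_0$.

Fix either graph. For $X$ near $X^0$, each $\Psi_{l,S_l}(X)$ has a one-dimensional kernel. Choose in it the vector of length $\nu_l$ near the original $\beta_l$. This defines a smooth map $(X,\nu)\mapsto\beta$ between spaces of the same dimension $nN+n=nD_d$. Nondegenerate zeros depend smoothly on $\beta$, so the map has a smooth left inverse and is a local diffeomorphism. The points of $X$ are equilibria for $\beta$, since unique nondegenerate maxima persist.

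For one of the two graphs, the estimator is wrong on a non-null set of tuples $X$ near $X^0$. The diffeomorphism turns this into a non-null set of $\beta$.
\end{proof}

\section{Conclusion}
The Fourier features of Nash equilibria have a forced degeneracy, and for a generic strongly connected game this degeneracy identifies the game. The sharp number of exact equilibria is $4m^2d+2m$. With one more, the sharp order of precision is $n$ bits per action.

Our results concern scalar actions and an exponentially small remainder, so they do not cover the whole nonparametric class of \cite{BH}. The constant $C_0$ comes from the Nullstellensatz and is not explicit. We do not know whether Theorem \ref{thm:stable} needs the extra equilibrium, or whether the search over $n^d$ sets per player can be avoided.

\appendix

\section{Proof of Lemma \ref{lem:relations}}\label{app:relations}
\begin{proof}
The properties are constructible in $\beta$. For (a) and (b), it therefore suffices to establish them on a nonempty Euclidean open set. Let $E$ be the span of $z^a$ for $1\le|a|\le m$.

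\paragraph{Specializing to a tree.}
Choose a spanning tree of $G$ directed away from a root $o$, together with a finite set $Y_o\subset\CC^*$, as follows.
\begin{itemize}
\item For (a), let $o=i$ and let $Y_o$ be any set of $4m+1$ points.
\item For (b), take $o\in S_i\setminus T$ and a tree containing the edge $o\to i$. Choose $f_o(z_o)\in E$ with $2m$ simple roots, and let $Y_o$ be the set of these roots.
\end{itemize}
Proceed down the tree. For a vertex $k$ with parent $p$, choose a generic $f_k(z_k,z_p)\in V_{k,\{p\}}$. Let $Y_k$ be the set of all roots of the polynomials $f_k(\cdot,\zeta)\in E$ with $\zeta\in Y_p$. These polynomials can be prescribed freely at any $2m+1$ values of $\zeta$. Generically, then, each has $2m$ simple roots, their root sets are disjoint, and any $2m$ of them are independent. In both cases $|Y_i|>4m$, since $m\ge2$.

Let $Y$ be the set of solutions of this triangular system with $z_o\in Y_o$. By the implicit function theorem, its points persist under small changes of $\beta$, as points of $\Gamma_i$ in (a) and of $Z$ in (b). It is thus enough to show that a function
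\[
g=g_0(z_i)+\sum_{k\notin\{i,o\}}g_k(z_i,z_k),\qquad g_0\in E,\quad g_k\in E\otimes E,
\]
that vanishes on $Y$ is zero.

\paragraph{Removing the deepest term.}
Suppose that some $g_k$ is nonzero. Take such a $k$ of greatest depth, and let $p$ be its parent. Note that $k$ is not an ancestor of $i$. Given $z\in Y$, we may replace $z_k$ by any root of $f_k(\cdot,z_p)$ and solve again below $k$. Only the term $g_k$ can change. So $g_k(z_i,\cdot)$ is constant on these $2m$ roots, and hence equals a constant plus a multiple of $f_k(\cdot,z_p)$. Elements of $E$ have no constant term, so
\begin{equation}\label{eq:parallel}
g_k(z_i,\cdot)\in\CC f_k(\cdot,z_p)\qquad\text{for all }z\in Y.
\end{equation}
We show in three cases that this forces $g_k=0$.

\emph{Case $p\notin\{i,o\}$.} Each value $z_i\in Y_i$ occurs with at least two values of $z_p$, and these give different lines in \eqref{eq:parallel}. Thus $g_k(z_i,\cdot)=0$ for more than $2m$ values of $z_i$, and $g_k=0$.

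\emph{Case $p=i$.} Let $F_a(z_i)$ and $G_a(z_i)$ be the coefficients of $z_k^a$ in $f_k$ and $g_k$. The Laurent polynomial $G_aF_{a'}-G_{a'}F_a$ has exponents in $[-2m,2m]$ and more than $4m$ roots, so it is zero. By genericity, the $F_a$ have $2m$ simple roots each, pairwise disjoint root sets and nonzero constant terms. Hence $G_a$ is a scalar multiple of $F_a$. Since $G_a$ has no constant term, it is zero.

\emph{Case $p=o\ne i$.} Regard $g_k$ as a linear map $E^*\to E$. For $\zeta\in Y_o$, the evaluations at the roots of $f_i(\cdot,\zeta)$ span the annihilator $H_\zeta\subset E^*$ of $f_i(\cdot,\zeta)$. By \eqref{eq:parallel}, $g_k$ maps $H_\zeta$ into $\CC f_k(\cdot,\zeta)$. It therefore vanishes on $H_\zeta\cap H_{\zeta'}$ for $\zeta\ne\zeta'$. Take four values $\zeta_1,\dots,\zeta_4\in Y_o$. The four polynomials $f_i(\cdot,\zeta_a)$ are independent, so $(H_{\zeta_1}\cap H_{\zeta_2})+(H_{\zeta_3}\cap H_{\zeta_4})=E^*$. Thus $g_k=0$.

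We are left with $g=g_0$, which has more than $2m$ roots and is zero. This proves (a) and (b).

\paragraph{Part (c).}
Fix generic equations $f_l$ for $l\ne i$, and pass to the smooth completion of the irreducible curve $\Gamma_i$. A generic $f_i$ has simple zeros on $\Gamma_i$. At each of the finitely many added points, it has the least order among elements of $V_{i,S_i}$. If $g\in V_{i,S_i}$ vanishes on $Z$, then $g/f_i$ has no poles and is constant on the curve. By (a), $g$ is that constant times $f_i$.
\end{proof}

\section{Proof of Lemma \ref{lem:one}}\label{app:one}
\begin{proof}
The space $H$ is defined by requiring each player's cosine coefficients to sum to zero. As coordinates on $H$ we use all coefficients except those of the functions $\cos x_l$. Then $P(\cdot,0)$ becomes a nonzero integer polynomial $P_0$ in $M-n$ variables. Its degree in each variable is at most some $q$ with $1\le q\le C$.

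Let $p$ be a univariate polynomial of degree at most $q$ with leading coefficient $a$. Factoring $p$ and applying H\"older's inequality gives
\[
\int_{-3}^3|p(y)|^{-1/(2q)}dy\le|a|^{-1/(2q)}\sup_{w\in\R}\int_{-3}^3\big(1+|y-w|^{-1/2}\big)dy\le13\,|a|^{-1/(2q)}.
\]
Apply this one variable at a time, passing each time to the leading coefficient. The process ends at a nonzero integer, so $\int_{[-3,3]^{M-n}}|P_0|^{-1/(2q)}\le13^M$. By Markov's inequality, the set $\mathcal B=\{y\in[-3,3]^{M-n}:|P_0(y)|\le\tau\}$ has volume at most $13^M\tau^{1/(2q)}$.

Identify $\mathcal B$ with a subset of $H$. By invariance, the set in the lemma lies in the image of $\TT^n\times\mathcal B$ under $(x,y)\mapsto R_x^{-1}y$. Each row of the derivative of this map has bounded norm. Hadamard's inequality bounds its Jacobian by $C^n$, and the claim follows.

At $x=0$, the matrix $J$ depends only on the sine coefficients, which are unrestricted on $H$. Using $\sin x_l$ and $\sin(x_l+x_j)$, we can arrange that $J=I-\theta A$, where $A_{lj}=\mathbf 1_{j\in S_l}$. For small $\theta>0$, every entry of $J^{-1}=\sum_k\theta^kA^k$ is positive by strong connectivity. Hence none of the listed polynomials vanishes identically on $H$.

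For the last assertion, let $\bar\rho(x)\in\R^M$ have $\rho_l(x)$ in the position of $\cos x_l$ and zeros elsewhere. If $f(x)+\rho(x)=0$, then $y=R_x\beta+\bar\rho(x)$ lies in $H$, and $\det J(\beta,x)=\det J(y,0)$. Repeat the argument with the map $(x,y)\mapsto R_x^{-1}(y-\bar\rho(x))$. The rows of its derivative are still bounded, because $\|\rho\|\le1$.
\end{proof}

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
\begin{proof}
Put $G_q=\max_{a,\,|\alpha|\le q}|\partial^\alpha F_a|$. It suffices to show that $G_{q-1}$ is seldom small whenever $G_q$ is. Let $\tau<1$ and suppose that $G_{q-1}\le\tau$. Then either $G_q\le\sqrt\tau$, or there are a derivative $F=\partial^\alpha F_a$ of order $q-1$ and a coordinate $w$ of $\beta$ such that
\begin{equation}\label{eq:steep}
|F|\le\tau,\qquad|\partial_wF|>\sqrt\tau .
\end{equation}
There are at most $C^n$ pairs $(F,w)$. Fix one, and fix all coordinates of $\beta$ other than $w$. The pairs $(w,X)$ in which $X$ consists of nondegenerate zeros form a curve with local coordinate $w$. Let $\Sigma$ be the part of this curve where \eqref{eq:steep} holds.

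Since $\partial_wx^t=-J(x^t)^{-1}(\partial f/\partial w)(x^t)$, the function $F$ is a tame function divided by a bounded power of $\prod_t\det J(x^t)$. For $v\in\R$, a point of $\Sigma$ with $F=v$ is a nonsingular solution of a square polynomial system in $w$ and the $\cos x_j^t,\sin x_j^t$. The system has $2nN$ equations of bounded degree, namely $f(x^t)=0$ and the circle equations, and one equation of degree at most $Cn$. By B\'ezout's theorem there are at most $C^n$ such points. The area formula now gives
\[
\sqrt\tau\int_\Sigma|dw|\le\int_\Sigma|dF|\le2\tau\,C^n .
\]
By Fubini's theorem, the vectors $\beta\in Q$ for which \eqref{eq:steep} holds at some $X$ have volume at most $C^n\sqrt\tau$. Adding the volume of the event $G_q\le\sqrt\tau$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:two}}\label{app:two}
\begin{proof}
Write $x=x^t$ and $x'=x^{t'}$, and let $v\in[-\pi,\pi]^n$ represent $x'-x$. Taylor's formula gives $\|J(x)v\|_\infty\le C\|v\|_\infty^2$. Since $v\ne0$, some player $l$ has $|v_l|\ge C^{-n}|\det J(x)|$.

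Consider the functions $a\mapsto\sin(a-x_l)$ and $a\mapsto\cos(a-x_l)-\cos(2a-2x_l)$. Both are combinations of the features of player $l$ with bounded coefficients, and both vanish at $x_l$. One of them, say $g$, satisfies $|g(x'_l)|\ge c|v_l|$.

Perturb $f_l$ in the direction $g$. The zero $x$ stays fixed, while $x'_i$ moves with velocity $-(J(x')^{-1})_{il}\,g(x'_l)$. Let $F=\sin(x_i-x_i')$. Either $|F|\ge\frac12$ or $|\cos(x_i-x'_i)|\ge\frac12$. All minors of $J$ are at most $C^n$ in modulus, so in both cases
\[
\max_{|\alpha|\le1}|\partial^\alpha F|\ge C^{-n}\,|\det J(x)|\,\min_l|(\adj J(x'))_{il}| .
\]
The right side is seldom small by Lemma \ref{lem:one}. Lemma \ref{lem:descent} then applies to $F$.
\end{proof}

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}
Step 1 below is a formal version of the classical general position argument for curves. Steps 3 and 4 adapt the uniqueness of the linearization of a web \cite{Pirio}.

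\begin{proof}
Let $K$ be the fraction field of $\CC[[y-b]]$. Write $\partial_a=\partial/\partial y_a$, and $\partial_h=\sum_ah_a\partial_a$ for $h\in K^D$. A subspace of $K^D$ that is preserved by every $\partial_a$ has a basis in $\CC^D$, as one sees by differentiating its reduced echelon basis. Differentiating $y\cdot p_t=0$ gives
\begin{equation}\label{eq:motion}
\partial_hs_t=-\frac{h\cdot p_t}{y\cdot\gamma_t'(s_t)},\qquad
\partial_hp_t=(h\cdot p_t)\,\dot p_t,\qquad \partial_hq_t=(h\cdot p_t)\,\dot q_t,
\end{equation}
where $(\dot p_t,\dot q_t)=-(\gamma_t'(s_t),\delta_t'(s_t))/(y\cdot\gamma_t'(s_t))$.

Since $\Delta\ne0$, the matrices $A_{tt'}$, $W_t$ and $U_t$ are injective. In particular $s_t\ne0$, so substituting $s_t$ is injective on $\CC[[s]]$. We obtain three facts.
\begin{enumerate}
\item[(i)] The vectors $p_t$ are pairwise independent.
\item[(ii)] No nonzero constant vector annihilates $p_t$.
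\item[(iii)] No nonzero constant matrix $L$ satisfies $Lq_t\in Kp_t$. In particular, no nonzero constant vector annihilates $q_t$.
\end{enumerate}

\paragraph{Step 1: any $D-1$ of the $p_t$ are independent.}
Suppose that $\sum_{t\in I}a_tp_t=0$ is a minimal dependence with $|I|\le D-1$. By (i), $|I|\ge3$. Let $P$ be the span of these vectors. For distinct $t,t'\in I$, choose $h$ with $a_t\,h\cdot p_t=1$ that annihilates the vectors indexed by $I\setminus\{t,t'\}$. Then $a_{t'}\,h\cdot p_{t'}=-1$. Applying $\partial_h$ to the dependence gives $\dot p_t-\dot p_{t'}\in P$.

Thus $P'=P+K\gamma_t'(s_t)$ does not depend on $t\in I$, and $\partial_hP\subseteq P'$ for all $h$. If $h\cdot p_t=0$ for some $t\in I$, then $\partial_h$ kills $\gamma_t'(s_t)$ and so preserves $P'$. By (i), such vectors $h$ span $K^D$. Hence $P'$ has a constant basis. But $\dim P'\le|I|<D$, which contradicts (ii).

\paragraph{Step 2: a false relation.}
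Assume from now on that the $q_t$ have rank less than $D$. Let $\sum_{t\in I}a_tq_t=0$ be a minimal dependence, so that $|I|\le D$. Let $\mathcal A\ne0$ be the annihilator of its vectors. For $g\in\mathcal A$ and $t\in I$, equation \eqref{eq:motion} gives
\begin{equation}\label{eq:first}
\partial_hg\cdot q_t=w_t\,(h\cdot p_t),\qquad w_t=-g\cdot\dot q_t .
\end{equation}
Hence $\sum_{t\in I}a_tw_tp_t=0$. If all the $w_t$ vanished for all $g\in\mathcal A$, then $\mathcal A$ would have a constant basis, contrary to (iii). Step 1 therefore forces $|I|=D$, and for some $g\in\mathcal A$ all the $w_t$ with $t\in I$ are nonzero.

Consequently, every $D$ of the $q_t$ form a minimal dependent set. All the $q_t$ have a common annihilator $Kg$, and \eqref{eq:first} holds with $w_t\ne0$ for all $D+1$ indices.

Define the matrix $\Lambda$ by $\Lambda h=\partial_hg$. The $p_t$ span the annihilator of $y$. So \eqref{eq:first} shows that $\Lambda h\in Kg$ if and only if $h\in Ky$. Rescale $g$ so that one of its coordinates equals $y_1$. Reading off that coordinate gives $\Lambda y=g$, and therefore $\Lambda$ is invertible.

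\paragraph{Step 3: second derivatives.}
Define the symmetric bilinear map
\[
B(h,k)=\Lambda^{-1}\sum_{a,j}h_ak_j\,\partial_a\partial_jg .
\]
Differentiating $\Lambda y=g$ gives $B(y,\cdot)=0$. Thus $B$ induces a product on $\overline V=K^D/Ky$. Suppose that $h\cdot p_t=k\cdot p_t=0$. Apply $\partial_k$ to the identity $\Lambda^\top q_t=w_tp_t$ and pair with $h$. This gives $B(h,k)\cdot p_t=0$. So the $D+1$ hyperplanes $p_t^\perp$ of $\overline V$ are closed under the product, and so are their intersections.

Let $v_1,\dots,v_{D-1}$ be the basis of $\overline V$ dual to $p_1,\dots,p_{D-1}$. Each line $Kv_a$ is such an intersection. We may therefore define a linear form $\ell$ on $\overline V$ by $B(v_a,v_a)=2\ell(v_a)v_a$.

For $a\ne j$, the plane $Kv_a+Kv_j$ is the intersection of $D-3$ of the hyperplanes. By Step 1, the remaining four cut it in four distinct lines. The binary cubic $h\wedge B(h,h)$ vanishes on these four lines, so it vanishes on the plane. This is where the extra equilibrium is used. Comparing coefficients yields $B(v_a,v_j)=\ell(v_a)v_j+\ell(v_j)v_a$. Hence $B(h,k)=\ell(h)k+\ell(k)h$ on $\overline V$. Viewing $\ell$ as a vector in $K^D$ with $\ell\cdot y=0$, we get
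\begin{equation}\label{eq:second}
\partial_a\partial_jg\equiv\ell_a\,\partial_jg+\ell_j\,\partial_ag\pmod{Kg}.
\end{equation}

\paragraph{Step 4: integration.}
Let $L=\Lambda-g\ell^\top$, with columns $L_a=\partial_ag-\ell_ag$. This matrix agrees with $\Lambda$ modulo $Kg$ and satisfies $Ly=g$, so it is invertible. By \eqref{eq:second}, there are $\theta_{ja}\in K$ with
\[
\partial_jL_a=\ell_jL_a+\theta_{ja}\,g .
\]
The equality $\partial_k\partial_jL_a=\partial_j\partial_kL_a$ gives
\[
(\partial_k\ell_j-\partial_j\ell_k)L_a+\theta_{ja}L_k-\theta_{ka}L_j\in Kg .
\]
Applying $L^{-1}$, we obtain a multiple of $y$ with at most three nonzero coordinates. All $D\ge4$ coordinates of $y$ are nonzero in $K$, so this multiple is zero. Choosing $k\notin\{a,j\}$ shows that $\theta_{ja}=0$.

Thus $\partial_jL=\ell_jL$ for all $j$, and $L$ is a scalar multiple of a nonzero constant matrix. But $L^\top q_t=w_tp_t$, which contradicts (iii).
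\end{proof}

\section{Proof of Lemma \ref{lem:delta}}\label{app:delta}
\begin{proof}
The features include $\cos x_i$ and $\sin x_i$. The Cauchy--Binet formula therefore gives $\det(A_{tt'}^\top A_{tt'})\ge\sin^2(x_i^t-x_i^{t'})$, and Lemma \ref{lem:two} handles these factors.

The factors $\det(W_t^\top W_t)$ and $\det(U_t^\top U_t)$ are tame functions of one zero. They are invariant, because translation multiplies $W_t$ and $U_t$ by orthogonal matrices. By Lemma \ref{lem:one}, it remains to show that they are not identically zero on $H$. Each is a sum of squares of real minors. So it suffices to find a \emph{complex} point of $H$ at which $W_t$ and $U_t$ are injective.

Take a generic complex $\beta$. The field $\xi$ is nonzero at a nondegenerate point of $Z$. Its integral arc through that point is Zariski dense in the irreducible curve $\Gamma_i$. Let $\gamma$ and $\delta$ be the two feature vectors along this arc. By Lemma \ref{lem:relations}(a), the entries of $\gamma$ are linearly independent.

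Suppose that $L\delta\wedge\gamma$ vanishes identically. Since $\psi_{i,S_i}$ is nowhere zero, $L\psi_{i,T}$ is a multiple of $\psi_{i,S_i}$ at every point of $\Gamma_i$. For any $\beta_i'$, the function $\beta_i'\cdot L\psi_{i,T}$ then vanishes at all zeros of the system with $\beta_i$ replaced by $\beta_i'$. Lemma \ref{lem:relations}(b) gives $L^\top\beta_i'=0$ for generic $\beta_i'$. Hence $L=0$.

In a $k$-dimensional space of analytic functions on a disc, no nonzero element vanishes to order $k$ at a point where the Wronskian is nonzero, and this excludes only a discrete set of points. Apply this to the span of the entries of $\gamma$. Apply it also to the span of the $D^2$ products $\delta_a\gamma_j$, which contains the entries of every $L\delta\wedge\gamma$. We obtain a point of the arc at which both matrices are injective.

Neither matrix depends on $\beta_i$. Setting $\beta_i=0$ and translating this point to the origin gives the required complex point of $H$.
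\end{proof}

\section{Proof of Lemma \ref{lem:doubling}}\label{app:doubling}
\begin{proof}
Up to a function of $x_{-l}$, the utility $u_l$ is a small $C^2$ perturbation of $\frac12\cos(x_l-2x_{l-1})$. The latter has a unique nondegenerate maximum at $x_l=2x_{l-1}$. The claims about best responses follow from the implicit function theorem. Only $d+1$ variables are involved, so the admissible size of $Q_0$ depends only on $d$ and $m$.

The Lipschitz constant of $\Phi_\theta$ is at most $\frac12(1+\frac12)=\frac34$. Its fixed point depends continuously on $\theta$ and is the unique solution of
\[
x_l=2x_{l-1}+\phi_l(x_{S_l})-2\pi\theta\,\mathbf 1_{l=h}\qquad\text{for all }l.
\]
For integer $\theta$, these equations say that every player is best responding modulo $2\pi$.

Let $k\in\Z^n$. By periodicity and uniqueness, $x(\theta)=x(\theta')+2\pi k$ holds if and only if $k_l=2k_{l-1}-(\theta-\theta')\mathbf 1_{l=h}$ for all $l$. This is equivalent to $k_{h+a}=2^ak_h$ for $0\le a<n$ together with $\theta-\theta'=(2^n-1)k_h$. Both remaining claims follow.
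\end{proof}

\end{document}
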